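# A short proof of the over-approximation theorem for weakly-hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly-hard constraint AnyMiss$(m,k)$, with $1\le m<k$, permits at most $m$ deadline misses among any $k$ consecutive jobs. Its minimal automaton has $\binom km$ states. De Maeyer, Hermanns and Maggio introduced compressed automata Trim$(m,k,c)$, for $c\ge1$, and proved that they simulate the minimal one. Their proof translates the minimal automaton into new coordinates, proves that the translation is an isomorphism, and then checks a simulation relation transition by transition. We give a simpler proof for all $m$, $k$ and $c$ in this range. A state is a queue of $m$ timers, and following one timer through the queue determines which words can be read. No isomorphism is needed. The argument also shows that their simulation relation is the largest one. The isomorphism and the exact number of states follow in a few more lines.

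## 1 Introduction

Many control tasks remain safe when they occasionally miss a deadline. Weakly-hard constraints [1] make "occasionally" precise by limiting the number of misses in a sliding window. To verify stability under such a constraint, one combines the closed-loop dynamics with an automaton that accepts the permitted sequences of hits and misses [8]. For AnyMiss$(m,k)$ the minimal automaton $\mathcal A_{m,k}$ has $\binom km$ states [7], which is too many when the window spans hundreds of jobs.

De Maeyer, Hermanns and Maggio [2] replace $\mathcal A_{m,k}$ by an automaton $\mathcal T_{m,k,c}$, called Trim$(m,k,c)$, whose size is controlled by a compression factor $c$. Their main theorem says that $\mathcal T_{m,k,c}$ simulates the minimal automaton, so the replacement loses no permitted sequence. Their proof, the only one we know of, first shows that $\mathcal A_{m,k}$ is isomorphic to an automaton $\mathcal H_{m,k}$ on integer tuples. It then compares the transitions of $\mathcal H_{m,k}$ and $\mathcal T_{m,k,c}$.

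This paper derives the theorem from the following observation. Each miss starts a timer with value at most $k-m$, and the timer counts down on hits. It is tested exactly once, $m$ misses later, and that miss is refused only if the timer is still positive. In that case fewer than $k-m$ hits separate the two misses. So $m+1$ misses fall within $k$ jobs, and the constraint is violated. Applying the same observation to an arbitrary starting state yields the simulation relation of [2].

The automata $\mathcal H_{m,k}$ and $\mathcal T_{m,k,c}$, the relation, and the reading of tuple entries as numbers of hits still to be awaited all come from [2]. Enforcing a sliding-window limit with a queue of the last $m$ events is folklore and is common in software rate limiters, for example [9]. The agreement of simulation and language inclusion for deterministic automata is classical [3]. Our contribution is to combine these ideas into a shorter proof, and to show that the relation cannot be enlarged.

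Section 2 gives the definitions and the statements to be proved. Section 3 contains the proofs, Section 4 compares them with the original ones, and Section 5 concludes. Appendices A and B translate the results into the notation of [2] and are not used in Section 3.

## 2 Background and problem statement

Throughout, $m$, $k$ and $c$ are integers with $1\le m<k$ and $c\ge 1$, and $h=k-m$. The letter $0$ denotes a deadline miss and the letter $1$ a hit.

**Definition 2.1 (Admissible word).** A finite word over $\{0,1\}$ is *admissible* if none of its contiguous subwords of length at most $k$ contains more than $m$ zeros.

An admissible word can be continued with ones forever. Hence the admissible words are exactly the prefixes of the execution traces that satisfy AnyMiss$(m,k)$. We write $\mathcal A=\mathcal A_{m,k}$ for their minimal deterministic automaton, without a trap state. Its explicit node labels are recalled in Appendix A.

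**Definition 2.2 (The automata $\mathcal H$ and $\mathcal T$ [2]).** Both automata have integer tuples $u=\langle u_1,\dots,u_m\rangle$ as nodes, start in $\langle0,\dots,0\rangle$, and have the transitions

$$
\begin{aligned}
u&\xrightarrow{1}\langle\max(u_1-1,0),\dots,\max(u_m-1,0)\rangle,\\
u&\xrightarrow{0}\langle r(u),u_1,\dots,u_{m-1}\rangle\qquad\text{if }u_m=0 .
\end{aligned}
$$

The automaton $\mathcal H=\mathcal H_{m,k}$ has $r(u)=h$ and the node set

$$U=\{u\mid h\ge u_1\ge\dots\ge u_m\ge0\}.$$

For $m\ge2$, the automaton $\mathcal T=\mathcal T_{m,k,c}$ has

$$
U_c=\{u\in U\mid u_m=0\text{ or }c\text{ divides }u_1-u_2\},\qquad
r(u)=\begin{cases}h&\text{if }u_{m-1}=0,\\ h-\big((h-u_1)\bmod c\big)&\text{otherwise.}\end{cases}
$$

For $m=1$ there is no compression: $\mathcal T=\mathcal H$ and $U_c=U$.

Both automata are deterministic, and $\mathcal T_{m,k,1}=\mathcal H$.

**Remark 2.3.** The transitions stay within the node sets. A hit keeps the tuple sorted and in range. It preserves $u_m=0$, and if $u_m>0$ it preserves all differences between entries. For a miss, the second value of $r(u)$ equals $u_1+c\lfloor(h-u_1)/c\rfloor$. So $u_1\le r(u)\le h$ in all cases, and the new tuple lies in $U$. In $\mathcal T$ with $m\ge2$, either its last entry $u_{m-1}$ is zero or its first two entries differ by a multiple of $c$.

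**Notation.** All nodes of all automata are accepting. We write $\mathcal L(\mathcal G,p)$ for the set of words that $\mathcal G$ can read from node $p$, and $\mathcal L(\mathcal G)$ when $p$ is the initial node. The number of nodes is $|\mathcal G|$. For tuples, $u\ge\hat u$ means $u_i\ge\hat u_i$ for all $i$.

An automaton $\mathcal G'$ *simulates* $\mathcal G$ via a relation $S$ [5] if $S$ relates the initial nodes and, whenever $(p,q)\in S$ and $p\xrightarrow{\sigma}p'$ in $\mathcal G$, there is a transition $q\xrightarrow{\sigma}q'$ in $\mathcal G'$ with $(p',q')\in S$.

### 2.1 Problem statement

We prove the following results of [2], without using any lemma from that paper:

1. $\mathcal T$ simulates $\mathcal H$ via $R=\{(u,\hat u)\in U\times U_c\mid u\ge\hat u\}$;
2. $\mathcal T$ simulates $\mathcal A$, and $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal T)$;
3. $|\mathcal T|\le|\mathcal A|$, together with the exact value of $|\mathcal T|$.

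The experiments and the asymptotic word counts in [2] are separate from these results and are not revisited.

## 3 Proving the over-approximation

We express both the constraint and the runs of the automata as lower bounds on the same numbers. The theorem then follows by comparing the bounds.

### 3.1 Gaps and thresholds

**Definition 3.1 (Gaps).** The *gap* $d_j$ of the $j$-th zero of a word is the number of ones between the $(j-m)$-th zero and the $j$-th zero. For $j\le m$, the ones are counted from the beginning of the word.

A subword with more than $m$ zeros contains the stretch from the $(j-m)$-th to the $j$-th zero, for some $j>m$. This stretch has $m+1$ zeros and length $m+1+d_j$, which exceeds $k$ exactly when $d_j\ge h$. Therefore

$$w\text{ is admissible}\iff d_j\ge h\ \text{ for all }j>m.\tag{1}$$

Here and below, $j$ ranges over the zeros of the word under consideration.

**Lemma 3.2.** Suppose that a run of $\mathcal H$ or $\mathcal T$ from node $u$ has read everything before the $j$-th zero of a word. Let $r_1,\dots,r_{j-1}$ be the values inserted by the earlier zeros. Then the run can read the $j$-th zero if and only if $d_j\ge b_j$, where the *threshold* $b_j$ is the $j$-th term of

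$$u_m,\ u_{m-1},\ \dots,\ u_1,\ r_1,\ r_2,\ \dots$$

*Proof.* Each zero removes the last entry of the tuple and inserts a new first entry, so entries leave in the displayed order. When the $j$-th zero arrives, the last entry is therefore the one that started with value $b_j$. It has been in the tuple since the beginning if $j\le m$, and since the $(j-m)$-th zero otherwise. In both cases $d_j$ ones have been read meanwhile. Its value is thus $\max(b_j-d_j,0)$, and the zero can be read exactly when this is $0$. ∎

### 3.2 Automaton $\mathcal T$ simulates $\mathcal H$ and $\mathcal A$

To pass from languages to simulations we use a standard fact, whose proof we include.

**Lemma 3.3.** If $\mathcal G'$ is deterministic and $\mathcal L(\mathcal G)\subseteq\mathcal L(\mathcal G')$, then $\{(p,q)\mid\mathcal L(\mathcal G,p)\subseteq\mathcal L(\mathcal G',q)\}$ is the largest relation via which $\mathcal G'$ simulates $\mathcal G$.

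*Proof.* The initial nodes are related by assumption. Let $(p,q)$ be related and $p\xrightarrow{\sigma}p'$. For every $w\in\mathcal L(\mathcal G,p')$, including the empty word, $\sigma w$ can be read from $q$. So $q$ has a $\sigma$-successor $q'$, and since $q'$ is unique, every such $w$ can be read from $q'$. Conversely, any simulation lets $\mathcal G'$ copy runs letter by letter, so all its pairs satisfy the inclusion. ∎

**Theorem 3.4.** For all $1\le m<k$ and $c\ge1$:

- (a) $\mathcal L(\mathcal A)=\mathcal L(\mathcal H)\subseteq\mathcal L(\mathcal T)$.
- (b) For $u\in U$ and $\hat u\in U_c$, we have $\mathcal L(\mathcal H,u)\subseteq\mathcal L(\mathcal T,\hat u)$ if and only if $u\ge\hat u$.
- (c) $\mathcal T$ simulates $\mathcal A$. It simulates $\mathcal H$ via $R$, and $R$ is the largest such relation.

*Proof.* Only a zero can stop a run. By Lemma 3.2, the thresholds of the two automata are

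$$
\begin{array}{ll}
\mathcal H\text{ from }u: & u_m,\ \dots,\ u_1,\ h,\ h,\ \dots\\
\mathcal T\text{ from }\hat u: & \hat u_m,\ \dots,\ \hat u_1,\ r_1,\ r_2,\ \dots\qquad\text{with every }r_j\le h.
\end{array}
$$

If $u\ge\hat u$, each threshold in the second row is at most the one above it. Hence $\mathcal L(\mathcal H,u)\subseteq\mathcal L(\mathcal T,\hat u)$. For the initial node, the first row is $0,\dots,0,h,h,\dots$, so by (1) the automaton $\mathcal H$ accepts exactly the admissible words. This proves (a) and one direction of (b).

For the other direction, fix $i\in\{1,\dots,m\}$ and take the word $1^{u_i}0^{m+1-i}$. All its gaps equal $u_i$. Its thresholds in the first row are $u_m\le\dots\le u_i$, so $\mathcal H$ reads it from $u$. If $\mathcal T$ reads it from $\hat u$, then its last zero gives $u_i\ge\hat u_i$.

Part (c) follows from (a), (b) and Lemma 3.3. ∎

This settles the first two items of the problem statement.

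**Example 3.5.** Let $m=2$, $k=5$ and $c=3$. The word $0110100$, also used in [2], has gaps $0,2,3,1$. Its thresholds are $0,0,3,3$ in $\mathcal H$ and $0,0,3,1$ in $\mathcal T$, because in $\mathcal T$ the second miss inserts the value $1$. So only $\mathcal T$ accepts it.

**Remark 3.6.** The inclusion in (a) uses nothing about the compression rule except $r(u)\le h$. Every other rule that inserts values between $0$ and $h$ also gives an over-approximation, with nodes in $\{0,\dots,h\}^m$.

### 3.3 Number of states of $\mathcal T$

We use the Myhill–Nerode theorem [4] in the following form. A deterministic automaton whose nodes are all reachable and have pairwise different languages is, up to isomorphism, the unique minimal one for its language.

We also use that there are $\binom{s+n-1}{n}$ non-increasing $n$-tuples with entries from a set of $s$ integers.

**Corollary 3.7.** $\mathcal H$ is isomorphic to $\mathcal A$, and $|\mathcal T|\le|\mathcal A|=\binom km$.

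*Proof.* By Theorem 3.4(b) with $c=1$, different nodes of $\mathcal H$ have different languages. A node $u$ is reached by any word with exactly $m$ zeros whose $i$-th last zero is followed by a total of $h-u_i$ ones, for each $i$. Such a word exists because $u$ is sorted, and it can be read because the first $m$ thresholds are $0$. Hence $\mathcal H$ is minimal, and Theorem 3.4(a) gives the isomorphism. Finally, $U_c\subseteq U$ and $|U|=\binom{h+m}{m}$. ∎

**Theorem 3.8.** If $m=1$, then $|\mathcal T|=k$. If $m\ge2$, then

$$|\mathcal T|=\binom{k-1}{m-1}+\sum_{q=0}^{\lfloor(h-1)/c\rfloor}\binom{k-2-qc}{m-1}.$$

*Proof.* For $m=1$ we have $|\mathcal T|=|U|=k$. Let $m\ge2$. The nodes with $u_m=0$ correspond to the tuples $h\ge u_1\ge\dots\ge u_{m-1}\ge0$, which gives the first term. Every other node has $u_1=u_2+qc$ for a unique $q\ge0$. For fixed $q$, these nodes correspond to the tuples $h-qc\ge u_2\ge\dots\ge u_m\ge1$. There are $\binom{k-2-qc}{m-1}$ of them if $qc\le h-1$, and none otherwise. ∎

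For Trim$(2,300,260)$ this gives $299+298+38=635$ states, as reported in [2]. Appendix B derives the form of the count stated there.

## 4 Comparison with the original proof

The table shows what becomes of each step of the argument in [2].

| Step in [2] | Here |
|---|---|
| Index function and node mapping on starred words | Not needed |
| Bijectivity of the mapping, using the state count from [7] | Not needed; the count is a consequence |
| Isomorphism of $\mathcal A$ and $\mathcal H$, by cases on transitions | Not needed; a consequence (Corollary 3.7) |
| Two well-definedness lemmas | Remark 2.3 |
| Simulation, by cases on the letter, the coordinate and the inserted value | One comparison of two threshold sequences |
| State count, by nested partitions and a double induction | One sum of binomial coefficients |

The transition check for $R$ in [2] is elementary, and most of the length of that proof lies in the steps that prepare it and connect it to the constraint. The main saving here is that Lemma 3.2 makes this connection and yields $R$ at the same time.

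## 5 Conclusion

The constraint AnyMiss$(m,k)$ asks for at least $k-m$ hits between each miss and the $m$-th miss before it. The exact automaton enforces this with timers set to $k-m$, and Trim$(m,k,c)$ sets the same timers to at most $k-m$. This proves the over-approximation theorem of [2] for all $1\le m<k$ and $c\ge1$. It also identifies the componentwise order as the largest simulation of the exact automaton by the compressed one.

## References

1. G. Bernat, A. Burns, A. Llamosí. Weakly hard real-time systems. *IEEE Transactions on Computers* 50(4), 2001.
2. R. de Maeyer, H. Hermanns, M. Maggio. Over-approximation of weakly-hard constraints for control systems verification (Extended). arXiv preprint, May 2026.
3. R. J. van Glabbeek. The linear time – branching time spectrum I. In *Handbook of Process Algebra*, Elsevier, 2001.
4. J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
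5. D. Park. Concurrency and automata on infinite sequences. In *Theoretical Computer Science*, LNCS 104, Springer, 1981.
6. R. P. Stanley. *Enumerative Combinatorics*, Volume 1, second edition. Cambridge University Press, 2012.
7. N. Vreman, R. Pates, M. Maggio. WeaklyHard.jl: Scalable analysis of weakly-hard constraints. In *RTAS*, 2022.
8. N. Vreman, P. Pazzaglia, V. Magron, J. Wang, M. Maggio. Stability of linear systems under extended weakly-hard constraints. arXiv:2101.11312.
9. `RingBufferRateLimiter`. Documentation of the Go package `github.com/20326/flexbox/pkg/ratelimiter`.

## Appendix A. The node labels of $\mathcal A$

Following [7], the paper [2] presents the minimal automaton explicitly. Its nodes are the words $\star^px$ of length $k$ in which $x$ is a binary word that starts with a one and contains exactly $h$ ones. The initial node is $\star^m1^h$. A $\sigma$-transition drops the first letter, appends $\sigma$, and overwrites a possibly empty prefix with stars, provided that the result is a node. We check that this automaton is isomorphic to $\mathcal H$, so our results also hold if it is taken as the definition of $\mathcal A$.

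Read the stars as zeros. The nodes become all words with $h$ ones and $m$ zeros. A hit deletes the leftmost one and appends a one. A miss is possible exactly when the first letter is a zero, and it moves that zero to the end.

Let $u_i$ be the number of ones to the left of the $i$-th zero from the right. The tuple $u$ says where to insert the zeros into $1^h$, so this is a bijection onto $U$. It is the usual correspondence between lattice paths and partitions in a box [6], and it agrees with the node mapping of [2].

The initial node has all counts zero. A hit lowers every positive count by one. The first letter is a zero exactly when $u_m=0$, and moving it to the end gives $\langle h,u_1,\dots,u_{m-1}\rangle$. These are the transitions of $\mathcal H$. ∎

## Appendix B. The size of $\mathcal T$ in its original form

The paper [2] states the count as

$$
|\mathcal T|=\binom{k-1}{m-1}+
\begin{cases}
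h&m=1,\\[1mm]
\sum_{j=1}^{h}\lceil j/c\rceil&m=2,\\[1mm]
\sum_{i=0}^{h-1}\binom{m-3+i}{i}\sum_{j=1}^{h-i}\lceil j/c\rceil&m>2.
\end{cases}
$$

For $m=1$ this equals $k$. For $m\ge2$, the first term again counts the nodes with $u_m=0$. Group the other nodes by $j=h+1-u_2\in\{1,\dots,h\}$. The entry $u_1\le h$ lies in $\{u_2,u_2+c,\dots\}$, which leaves $\lceil j/c\rceil$ choices. This settles $m=2$.

For $m>2$, also fix $i=u_2-u_m\ge0$. The condition $u_m\ge1$ becomes $j\le h-i$. The entries $u_3,\dots,u_{m-1}$ form a non-increasing $(m-3)$-tuple over $i+1$ values, which leaves $\binom{m-3+i}{i}$ choices. Summing over $i$ and $j$ gives the formula. ∎
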